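# Nonmonotone path search on the Kojima function can fail for every memory length

Claude

*Autonomous unpublished manuscript*

**Abstract** We show a limit to the global convergence theory of Bütikofer's nonmonotone path search. For complementarity problems written with the Kojima function, it was announced that the technical condition in this theory can be replaced by a bound on the Lipschitz constants of the paths. We show that this is false and that memory does not repair it. In part one we construct, for every $\sigma_0\in(0,1)$, a linear complementarity problem with a P-matrix which the undamped Newton method solves in at most two steps from every starting point. From an open set of starting points, with the auxiliary variable initialized consistently, the search along the Newton path converges to a nonstationary point. The same problem and set serve for all Armijo constants, all backtracking factors $\sigma\ge\sigma_0$, and all nonincreasing reference values that start at the initial residual. The dimension is very large and depends on $\sigma_0$. In part two we give one polynomial problem in three variables, strongly monotone after a change of coordinates, on which choosing the best trial point produces two nonstationary accumulation points. This happens for all parameters, from an open set that depends only on an upper bound for $\sigma$.

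**Keywords** Nonsmooth Newton method · Nonmonotone path search · Kojima function · Complementarity problem · Global convergence

## 1 Introduction

Bütikofer (2008) globalizes the nonsmooth Newton method of Kummer (1988) by a path search with the nonmonotone Armijo rule of Grippo et al. (1986). His Theorem 2 says that accumulation points are zeros, provided that the linearization error at the last rejected trial point is of smaller order than the trial step when the steps tend to zero. We call this the *technical condition*. It is an assumption on the run rather than on the problem, so one would like to remove it.

At the end of his Sect. 3, Bütikofer announces without proof that, for the Kojima function of a complementarity problem with $C^1$ data, it suffices that the paths have bounded Lipschitz constants. In his Sect. 4 he conjectures that the technical condition can be omitted for all generalized Kojima functions with $C^1$ data.

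Kinks are a known obstacle for monotone line searches, but memory looks like a remedy. When the iterates slow down in front of a kink, the reference value lags behind the residual, and the difference can pay for a step across. An example for one fixed memory length would therefore leave open whether the announced statement holds once the memory is long enough. We rule this out, even for linear problems with a P-matrix and even for infinite memory.

Section 1.1 recalls the Newton step and Sect. 2.1 the algorithm. The linear problem is constructed in Sect. 2.2 and analyzed in Sects. 2.3 and 2.4, where Theorem 1 is the main result. In Sect. 3 we show that a special feature of the algorithm, the choice of the best trial point, causes a second kind of failure in three variables. Section 4 compares the results with earlier work.

### 1.1 Newton's method for the Kojima function

Given $C^1$ functions $a,b:\mathbb R^n\to\mathbb R^n$, we look for $x$ with $a(x)\ge0$, $b(x)\ge0$ and $\langle a(x),b(x)\rangle=0$. With $y^+=\max\{y,0\}$, $y^-=\min\{y,0\}$ and $z=(x,y)$, the solutions correspond to the zeros of the Kojima function (Klatte and Kummer 2002)

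$$F(z)=\big(a(x)-y^+,\;-b(x)-y^-\big).$$

The merit function, or residual, is $\Theta(z)=\|F(z)\|$ in the Euclidean norm.

In our examples $Da(x)$ is invertible and $Db(x)Da(x)^{-1}$ is a P-matrix for every $x$, that is, all its principal minors are positive. The Newton equation

$$F(z)+F'(z;d)=0 \tag{1}$$

then reduces, by elimination and a principal pivot, to a linear complementarity problem with a P-matrix. Such a problem has exactly one solution (Cottle et al. 1992), and hence so has (1). This has two consequences.

- At a point that is not a zero, $\Theta'(z;d)=-\Theta(z)<0$. So only zeros are stationary.
- Bütikofer's least squares subproblem (17) has optimal value zero. The path of maximal length from his Proposition 1 is the *Newton path* $z+\tau d$, $\tau\in[0,1]$, with Lipschitz constant $\|d\|$.

## 2 Path search on a linear problem

### 2.1 The algorithm

Along Newton paths the method takes the following form. Let $z^0$ and $\gamma,\sigma\in(0,1)$ be given.

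**Step 1** Set $k=0$.

**Step 2** If $F(z^k)=0$, stop.

**Step 3** Compute $d^k$ from (1) and choose a reference value $R_k\ge\Theta(z^k)$. Let $i_k$ be the least $i\ge0$ for which the *trial step* $\tau=\sigma^i$ passes the test

$$\Theta(z^k+\tau d^k)\le(1-\gamma\tau)R_k. \tag{2}$$

**Step 4** Among $1,\sigma,\dots,\sigma^{i_k}$, let $\tau_k$ give the smallest residual. Set $z^{k+1}=z^k+\tau_kd^k$, increase $k$ and return to Step 2.

Step 3 is finite because $\Theta'(z^k;d^k)=-\Theta(z^k)$. The *usual variant* takes $\tau_k=\sigma^{i_k}$ in Step 4.

**Definition 1** (Admissible reference values) The reference values are *admissible* if $R_0=\Theta(z^0)$ and $\Theta(z^{k+1})\le R_{k+1}\le R_k$ for all $k$.

Bütikofer's rule $R_k=\max_{0\le j\le m(k)}\Theta(z^{k-j})$, with $m(0)=0$ and $m(k+1)\le m(k)+1$, is admissible whether or not $m(k)$ is bounded. So are the averages of Zhang and Hager (2004) and the constant choice $R_k=\Theta(z^0)$. Admissible values may even be chosen with full knowledge of the problem.

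For the rest of Sect. 2 let $a(x)=x$ and $b(x)=Ax+q$, and put $y(x)=x-b(x)$. The two blocks of $F$ add up to the affine function $y(x)-y$. Thus a run with $y^0=y(x^0)$ keeps $y=y(x)$. On this subspace $F=(h,-h)$ with

$$h(x)=\min\{x,b(x)\}=x-y(x)^+.$$

We divide $\Theta$ and $R_k$ by $\sqrt2$, so that $\Theta=\|h\|$, and write $d$ for the $x$-part of the Newton direction.

Only a sign change of some $y_i$ makes $h$ deviate from its model. For $\tau\in(0,1)$ and $t=\tau/(1-\tau)$, this gives

$$h(x+\tau d)=(1-\tau)\big(h(x)-\chi\big). \tag{3}$$

Here $\chi_i=|y_i(x)+t\,y_i(x+d)|$ if $y_i(x)$ and $y_i(x)+t\,y_i(x+d)$ have strictly opposite signs, and $\chi_i=0$ otherwise. In particular $0\le\chi_i\le t\,|y_i(x+d)|$.

### 2.2 Construction of the problem

The problem has two blocks. In the first, Newton steps can follow a shrinking triangular spiral, provided that each side ends with a jump to the right place. The second block does not influence this direction, but its kinks control the step length. They first use up the slack $R_k-\Theta(z^k)$, then force short steps, and finally permit the jump.

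Fix $\sigma_0\in(0,1)$ and put

$$\bar\sigma=\frac{\sigma_0}2,\quad \alpha=\frac{\bar\sigma}8,\quad \omega=\frac12-\frac\alpha4-\frac{\alpha^2}2,\quad \varepsilon=\frac{\alpha}{1+\omega+\omega^2},\quad \delta=\frac{\alpha^2}{10},$$

$$W=\frac2\delta,\quad S=12+10W,\quad \kappa=\frac{\bar\sigma}{100},\quad K=\frac{5S}{\kappa^2},\quad \eta=\frac{\delta^2}{100}.$$

*First block.* The variables are $x_*,x_1,x_2,x_3$, and the index $j\in\{1,2,3\}$ is read modulo 3. Let

$$b_*=\tfrac12(x_*-1),\qquad b_j=\varepsilon\big(\omega x_j+(1+\omega)x_{j+1}-\omega^2(1-x_*)\big).$$

Define the affine function $v(x)\in\mathbb R^3$ by

$$y_j(x)=v_j-\alpha v_{j+1}-\omega v_{j+2}. \tag{4}$$

Since $\alpha+\omega<1$ and $\varepsilon(1+2\omega)<1$, the map $(x_1,x_2,x_3)\mapsto v$ is a bijection for each $x_*$.

*Second block.* Let $\nu$ be the signed measure on $[\frac12,\frac54]$ that consists of

- a mass $3W$ at $\frac12$ and a mass $-W$ at $\frac12+\delta$,
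- a density $\lambda$, equal to $1$ on $[\frac12+\delta,1)$, to $K$ on $[1,\frac54]$, and to $0$ elsewhere.

Cut $[\frac12+\delta,\frac54]$ into intervals of length at most $\Delta=\eta/(40K)$, and move the continuous mass of each interval to its midpoint. We obtain a measure $\hat\nu$ with masses $w_\theta$ at finitely many points $\theta$. For each such $\theta$ and each $j$, introduce a variable $x_{j\theta}$ with

$$b_{j\theta}=x_{j\theta}-L(v_j-\theta v_{j+2}),\qquad\text{so that}\qquad y_{j\theta}=L(v_j-\theta v_{j+2}).$$

It remains to choose $L$. Define $\bar x$ by $\bar x_*=-2$, $v(\bar x)=0$ and $\bar x_{j\theta}=-w_\theta$. This point does not depend on $L$, and $h(\bar x)=\bar x$. We set

$$\mu=\|\bar x\|\ge2,\qquad L=8\mu^2/\eta .$$

Let $n$ be the total number of variables. Fix a closed ball $V$ about $\bar x$ on which

$$x_*<-1,\quad |v_j|\le\frac{\eta}{32nL},\quad \big|\|h\|-\mu\big|\le\frac{\mu}{200},\quad \Big\|\bar x-\frac{\mu h}{\|h\|}\Big\|\le\frac{\eta}{16\sqrt n}. \tag{5}$$

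### 2.3 Auxiliary results

**Lemma 1** (The undamped method) *The matrix $A$ is a P-matrix. From every $z^0\in\mathbb R^{2n}$, full Newton steps reach the solution in at most two iterations.*

*Proof* The matrix is block triangular. Its diagonal blocks are the number $\frac12$, a circulant with principal minors $\varepsilon\omega$, $\varepsilon^2\omega^2$ and $\varepsilon^3(\omega^3+(1+\omega)^3)$, and an identity matrix. So it is a P-matrix.

A full step ends at a point with $y=y(x)$ that satisfies, for each $i$, one of the equations $x_i=0$ and $b_i=0$. It satisfies the first if $y_i<0$ before the step, and the second if $y_i>0$. Each of the $2^n$ possible systems has exactly one solution.

After one step $x_*\in\{0,1\}$, so $y_*>0$, and the second step imposes $b_*=0$. The point with $x_*=1$ and all other coordinates zero has $b=0$. It therefore solves every system that contains $b_*=0$, and it solves the problem. □

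**Definition 2** (Stages) For a given $j$ put

$$u=v_{j+2},\qquad p=v_j/u,\qquad g=v_{j+1}/u.$$

A point is *in stage $j$* if $u>0$, $|g-2|\le5\delta$ and $\frac12+2\alpha\le p\le4+21\delta$.

**Lemma 2** (Motion within a stage) *Let $x\in V$ be in stage $j$. Then $v(x+d)=-e_j$, where $e_j$ is the $j$th unit vector. A step $\tau<1$ leaves $g$ unchanged, replaces $u$ by $(1-\tau)u$, and replaces $p$ by $p-r$, where*

$$r=r(\tau)=\frac{\tau}{(1-\tau)u}.$$

*Proof* By (4),

$$\begin{aligned}
y_j/u&=p-\alpha g-\omega\ge\alpha/4-5\alpha\delta>0,\\
y_{j+1}/u&=g-\alpha-\omega p\ge2\alpha^2-16\delta>0,\\
y_{j+2}/u&=1-\alpha p-\omega g\le-\alpha^2+3\delta<0.
\end{aligned}$$

Also $y_*<0$. So $x+d$ satisfies $x_*=b_j=b_{j+1}=x_{j+2}=0$. This yields $x_{j+1}=\omega$, $x_j=-1$ and $b_{j+2}=-\alpha$. Hence $(y_j,y_{j+1},y_{j+2})=(-1,\omega,\alpha)$ at $x+d$, which means $v=-e_j$. The other assertions follow from $v(x+\tau d)=(1-\tau)v-\tau e_j$. □

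The effect of the second block on such a step is described by

$$D(r)=\int_{p-r<\theta<p}(\theta-p+r)\,d\nu(\theta)+\int_{p-r<g/\theta<p}\Big(\frac g\theta-p+r\Big)\,\theta\,d\nu(\theta). \tag{6}$$

We record two properties. The negative masses contribute at least $-2Wr$, so

$$D(r)\ge-2Wr+K\int_{[1,5/4]\cap(p-r,\,p)}(\theta-p+r)\,d\theta. \tag{7}$$

Since $g/\theta>\frac32$ on the support of $\nu$, for $p\le\frac54$ we have

$$D(r)=\int_{p-r}^{p}(\theta-p+r)\lambda(\theta)\,d\theta+\varphi(p-r), \tag{8}$$

where $\varphi(c)=3W(\frac12-c)^+-W(\frac12+\delta-c)^+$. Because $W\delta=2$, we have $\varphi\ge-2$ and

$$\varphi(c)=0\ \text{ for } c\ge\tfrac12+\delta,\qquad \varphi(c)\le-1\ \text{ for } \tfrac12\le c\le\tfrac12+\tfrac\delta2,\qquad \varphi(c)\ge W(\tfrac12-c)\ \text{ for } c\le\tfrac12-\delta. \tag{9}$$

From now on we consider a run of either variant with $x^0\in V$, $y^0=y(x^0)$, $\gamma\in(0,1)$, $\sigma\in[\sigma_0,1)$ and admissible reference values. Then $R_k\le2\mu$. We write $r_k=r(\tau_k)$ and measure the slack by

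$$s_k=\frac{\mu\,(R_k-\|h(x^k)\|)}{L\,u_k}.$$

**Lemma 3** (One iteration) *Let $x^k\in V$ be in stage $j$. Form $D$ at $x^k$, and form $s_{k+1}$ with the same index $j$. Then $\tau_k<1$, and the following hold.*

1. *$0\le s_{k+1}\le s_k-D(r_k)+\eta r_k$.*
2. *If a power of $\sigma$ has $r\le1$ and $D(r)+\eta r\le s_k$, then $r_k\ge r$.*
3. *If $r_k\le\bar\sigma$, then $D(r)+\eta r>s_k$ for some $r\in[r_k,r_k/\bar\sigma]$.*
4. *Some power of $\sigma$ has $r\in[2\alpha,\frac14]$.*

*Proof* We drop the index $k$ on $x,d,u,s,R$ and write $h=h(x)$. Let $\tau\in(0,1)$, and let $\chi$ be as in (3), where $t=ur$.

In the first block $\chi_i\le ur$. In the second block $\chi_i\le\frac54Lur$. So $\|\chi\|\le2\sqrt n\,Lur$. By Lemma 2, the nonzero entries in the second block are

$$\chi_{j\theta}=Lu(\theta-p+r)\ \text{ for } p-r<\theta<p,\qquad \chi_{j+1,\theta}=Lu\,\theta\Big(\frac g\theta-p+r\Big)\ \text{ for } p-r<\frac g\theta<p.$$

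Thus the second block contributes $Lu\hat D(r)$ to $-\langle\bar x,\chi\rangle$, where $\hat D$ is (6) with $\hat\nu$ in place of $\nu$.

The function $D$ is the integral from $0$ to $r$ of expressions $\nu(I)+\int_{I'}\theta\,d\nu$ with intervals $I,I'$. Passing to $\hat\nu$ changes such an expression by at most $5K\Delta$. Hence $|\hat D-D|\le\eta r/8$. The first block contributes at most $2\mu ur\le Lu\eta r/8$ in absolute value. With the last condition in (5) we obtain

$$\Big|-\frac{\mu\langle h,\chi\rangle}{Lu\|h\|}-D(r)\Big|\le\frac38\eta r.$$

Put $E=\mu(\|h-\chi\|-\|h\|)/(Lu)$. The inequalities

$$0\le\|h-\chi\|-\|h\|+\frac{\langle h,\chi\rangle}{\|h\|}\le\frac{\|\chi\|^2}{2\|h\|}$$

and the bound on $u$ in (5) give

$$E\ge D(r)-\tfrac12\eta r\quad\text{for all } r,\qquad E\le D(r)+\tfrac12\eta r\quad\text{for } r\le1. \tag{10}$$

By (3), (10) and $\mu R/L\le\eta/4$,

$$\frac{\mu\,(R-\|h(x+\tau d)\|)}{L(1-\tau)u}=s+\frac{\mu R}{L}\,r-E\le s-D(r)+\eta r. \tag{11}$$

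Multiply (11) by $(1-\tau)u=\tau/r$ and let $\tau\to1$. By (6), the limit of $D(r)/r$ is at least $3W-2W>\eta$. So $\|h(x+d)\|>R$. In both variants the chosen step has residual at most $R$, and therefore $\tau_k<1$. Assertion 1 follows from (11) and Definition 1.

If $r\le1$ and $D(r)+\eta r\le s$, then $E\le s$. By (3) this gives $\|h(x+\tau d)\|\le(1-\tau)R$, so $\tau$ passes (2). In both variants $\tau_k$ is at least every power of $\sigma$ that passes. This proves assertion 2.

If $r(\tau)\le1$, then $\tau\le u\le\sigma_0/10$, and hence $r(\tau/\sigma)\le r(\tau)/\bar\sigma$. One of $\tau_k$ and $\tau_k/\sigma$ fails (2), which gives assertion 3. For assertion 4 take the largest power of $\sigma$ with $r\le\frac14$ and note that $\bar\sigma/4=2\alpha$. □

The next proposition shows that the slack carried into a stage does not change how the stage can end.

**Proposition 1** (Passage through a stage) *Suppose an iterate is in stage $j$ with $p\ge3$ and $s\le7$. As long as the steps start in $V$, the iterates stay in stage $j$, either forever or until one of them has $|p-\frac12|\le\delta$. That iterate is in stage $j+1$, and with respect to $j+1$ it has $p\ge3$ and $s\le7$.*

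*Proof* We divide the stage into four parts.

*(a) The interval $[1,\frac54]$ is not jumped over.* While $p_k>1.1$, Lemma 3(1) and (7) give $s_k\le7+5(2W+1)=S$. Put $\ell=\min\{p_k,\frac54\}-p_{k+1}$ and suppose $\ell\ge\kappa$. Then $r_k\le\ell+3$, and the second term in (7) is at least $K\kappa\ell/2$. Lemma 3(1) yields

$$K\kappa\ell/2\le S+(2W+1)(\ell+3).$$

Multiplying by $\kappa/\ell\le1$ gives $K\kappa^2/2\le S+4(2W+1)\le2S$. This contradicts $K\kappa^2=5S$, so $\ell<\kappa$.

*(b) The slack is used up.* If $p_k>1.1$ forever, there is nothing more to prove. Otherwise, by (a), the steps that start in $(1.1,1.2]$ have $r_k<\kappa$ and total length at least $0.09$. For these steps $r_k/\bar\sigma<0.01$, so (8) gives $D(r)=Kr^2/2$ for $r\le r_k/\bar\sigma$. By Lemma 3(3),

$$s_k<\frac{Kr_k^2}{2\bar\sigma^2}+\frac{\eta r_k}{\bar\sigma}. \tag{12}$$

If $r_k\ge4\eta/K$, then $s_k\le Kr_k^2/\bar\sigma^2$ and $s_{k+1}\le s_k-Kr_k^2/4$. It follows that

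$$\sqrt{s_{k+1}}\le\sqrt{s_k}-\bar\sigma\sqrt K\,r_k/8.$$

If this held for all the steps in question, we would get $\sqrt S\ge0.09\,\bar\sigma\sqrt K/8>\kappa\sqrt K=\sqrt{5S}$, which is impossible. So one of them, with index $k_0$, has $r_{k_0}<4\eta/K$. Then (12) gives

$$s_{k_0}\le\frac{12\eta^2}{K\bar\sigma^2}\le\eta.$$

From $k_0$ on, every step that ends at $p>\frac12+\delta$ has $D(r_k)\ge0$. As long as only such steps occur, Lemma 3(1) gives $s_k\le2\eta$.

*(c) A step is short or it lands.* Let $x^k$ be in stage $j$ with $p_k\le1.2$ and $s_k\le2\eta$, and put $c=p_{k+1}$. If $c<\frac12-\delta$, then (8), (9) and Lemma 3(1) give $(W-\eta)(\frac12-c)\le3\eta$. This is impossible because $W\delta=2$.

If $c>\frac12+\delta$, then $r_k^2/2\le D(r_k)\le3\eta$, so $r_k\le\delta/4$. We call such a step *short*. In the remaining case $|c-\frac12|\le\delta$, and we say that the step *lands*.

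*(d) The jump is not missed.* At the index $k_0$, fix a power $\tau^*$ of $\sigma$ as in Lemma 3(4). Let $r_k^*$ be the value of $r(\tau^*)$ at $x^k$. Then $r^*_{k+1}=r_k^*(1+u_kr_k)$. While only short steps occur we have $\sum r_k<1$, so $r_k^*\in[2\alpha,0.3]$ by (5).

The number $c_k=p_k-r_k^*$ exceeds $0.8$ at $k_0$, and a short step decreases it by at most $2r_k\le\delta/2$. So if $c_k>\frac12+\frac\delta2$ and the step is short, then $c_{k+1}>\frac12$. In that case $p_{k+1}>\frac12+2\alpha$, and $x^{k+1}$ is still in stage $j$.

If $\frac12<c_k\le\frac12+\frac\delta2$, then $p_k<1$, and (8) and (9) give

$$D(r_k^*)+\eta r_k^*\le\tfrac12(r_k^*)^2-1+\eta r_k^*<0\le s_k.$$

By Lemma 3(2), $r_k\ge2\alpha$. The step is not short, so it lands. Thus the iterates leave stage $j$ only by landing.

Let a step land at $p=c$. Since $D\ge-2$ there, the slack is at most $3$. With respect to $j+1$, the new point has

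$$u_{\rm new}=cu,\qquad g_{\rm new}=1/c,\qquad p_{\rm new}=g/c,\qquad s_{\rm new}\le3/c\le7.$$

Here $|1/c-2|\le5\delta$, and hence $3\le p_{\rm new}\le(2+5\delta)^2\le4+21\delta$. □

### 2.4 Failure of global convergence

**Theorem 1** (No memory suffices) *For every $\sigma_0\in(0,1)$ there are $n$, a P-matrix $A\in\mathbb R^{n\times n}$, a vector $q$ and a nonempty open set $U\subset\mathbb R^n$ with the following properties for $a(x)=x$ and $b(x)=Ax+q$.*

1. *The undamped Newton method finds the solution in at most two steps from every starting point.*
2. *Let $x^0\in U$, $y^0=x^0-b(x^0)$, $\gamma\in(0,1)$ and $\sigma\in[\sigma_0,1)$, and let the reference values be admissible. Then the algorithm and its usual variant generate infinite sequences with bounded directions $d^k$ and*
$$\Theta(z^k)\ge0.99\,\Theta(z^0)\quad\text{for all }k.$$
*Each such sequence converges to a point that is neither a zero of $F$ nor stationary for $\Theta$.*

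*Proof* Take the problem of Sect. 2.2. Assertion 1 is Lemma 1.

The point $x+d$ is one of $2^n$ fixed points, as in the proof of that lemma. So $\|d\|\le C$ on $V$ for some constant $C$. Let $U$ consist of the points in a small open ball about $\bar x$ that satisfy, for $j=1$,

$$u>0,\qquad 3<p<4,\qquad |g-2|<5\delta.$$

This set is open and nonempty. We choose the ball so small that $\|x^0-\bar x\|+10Cu_0$ is less than the radius of $V$ for all $x^0\in U$.

Since $s_0=0$, Proposition 1 applies to the first stage, and then to each later stage, as long as the iterates are in $V$. Within a stage $\tau_k\le u_kr_k$, the numbers $u_k$ decrease, and $\sum r_k\le4$. From the start of one stage to the start of the next, $u$ shrinks by a factor of at most $\frac12+\delta<0.6$. So $x^0,\dots,x^k\in V$ implies

$$\sum_{i\le k}\tau_i\le\frac{4u_0}{1-0.6}=10u_0,$$

and therefore $x^{k+1}\in V$. By induction all iterates lie in $V$, and $\sum\|x^{k+1}-x^k\|<\infty$.

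The bound on the residuals follows from (5). The limit lies in $V$, so it is not a zero, and by Sect. 1.1 it is not stationary. □

*Remark 1* The proof uses only two properties of the test (2). It accepts a step with residual at most $(1-\tau)R_k$, and it rejects a step with residual above $R_k$. Theorem 1 therefore holds for every test with these properties, for example

$$\Theta(z^k+\tau d^k)^2\le R_k^2-2\gamma\tau\,\Theta(z^k)^2,\qquad 0<\gamma\le\tfrac12.$$

By Sect. 2.1, it also holds for the damped B-differentiable Newton method applied directly to $\min\{x,Ax+q\}=0$.

*Remark 2* Equal subintervals in Sect. 2.2 give $n=O(K/\eta)=O(\sigma_0^{-8})$. We have not optimized the constants, and this $n$ is far too large for a numerical experiment.

## 3 A strongly monotone problem in three variables

Step 4 can select a trial point that has failed the test. We now show that this can sustain a cycle. Let $x=(\xi,x_1,x_2)$ and

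$$f(\xi)=\frac{91\xi-38\xi^3+11\xi^5}{256},\qquad G(\xi)=-\frac{(1+\xi)^2(4-3\xi)}4.$$

We consider the problem

$$\begin{aligned}
a_0&=64(\xi+2),& b_0&=f(\xi),\\
a_1&=x_1+G(\xi),& b_1&=a_1-\tfrac52(\xi-1),\\
a_2&=x_2+G(-\xi),& b_2&=a_2+\tfrac52(\xi+1).
\end{aligned} \tag{13}$$

The map $a$ has a polynomial inverse, and $f'\ge31/256$. Writing primes for the values at a second point, we get

$$\langle a-a',b-b'\rangle\ge\tfrac32(\xi-\xi')^2+\tfrac12(a_1-a_1')^2+\tfrac12(a_2-a_2')^2 .$$

Thus $b\circ a^{-1}$ is strongly monotone. The problem has a unique solution, and Sect. 1.1 applies. In this section $\Theta=\|F\|$ is not rescaled.

Let $\mathcal M$ be the affine subspace

$$y_0=a_0(x),\qquad y_1=\tfrac52(\xi-1),\qquad y_2=-\tfrac52(\xi+1).$$

A full Newton step from a point with $y_0>0$ ends in $\mathcal M$, because these three affine equations are part of (1). We parametrize $\mathcal M$ by $x$ and put $H(\xi)=G(\xi)-\frac52(\xi-1)^+$. For $|\xi|<2$, the method on $\mathcal M$ is Newton's method for

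$$f(\xi)=0,\qquad x_1+H(\xi)=0,\qquad x_2+H(-\xi)=0.$$

Its residual satisfies

$$\Theta^2=Q(\xi)+4x_1H(\xi)+4x_2H(-\xi)+2x_1^2+2x_2^2, \tag{14}$$

where $Q(\xi)=f(\xi)^2+2H(\xi)^2+2H(-\xi)^2$. Both the iteration and the residual are invariant under the reflection $(\xi,x_1,x_2)\mapsto(-\xi,x_2,x_1)$.

**Lemma 4** (The full step is the best) *Let $\sigma_1\in(0,1)$ and*

$$\mathcal C=\{(1+e,x_1,x_2):\ 0<e<e_0,\ |x_1+14e|<e,\ |x_2|<22e\}.$$

*If $e_0$ is small enough, the full Newton step from a point of $\mathcal C$ ends in the reflection of $\mathcal C$, with $\hat\xi=-1-\hat e$ and $\hat e=e/2+O(e^2)$. Its residual is strictly smaller than that of every step $\tau\in[0,\sigma_1]$.*

*Proof* We have $f(1)=\frac14$, $f'(1)=\frac18$ and $f''(1)=-\frac1{32}$. So $\hat\xi=\xi-f(\xi)/f'(\xi)$ has the stated form.

From the right at $1$, the values of $H,H',H''$ are $-1,-\frac12,\frac{11}2$. At $-1$ they are $0,0,-\frac72$. Hence

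$$\begin{aligned}
\hat x_1&=-H(\xi)-H'(\xi)(\hat\xi-\xi)=\tfrac{43}4e+O(e^2),\\
\hat x_2&=-H(-\xi)+H'(-\xi)(\hat\xi-\xi)=-7e+O(e^2).
\end{aligned}$$

For small $e_0$ this point lies in the reflection of $\mathcal C$. The function $Q$ is even, and both its value and its right derivative at $1$ equal $\frac{33}{16}$. So at the new point (14) gives

$$\Theta^2=\tfrac{33}{16}+\big(28+\tfrac{33}{32}\big)e+O(e^2)<\tfrac{33}{16}+30e. \tag{15}$$

For $0\le\xi\le1$ we have $|G(\xi)|=1+\frac14\xi(1-\xi)(5+3\xi)$ and $|G(-\xi)|\ge(1-\xi)^2$. Therefore

$$G(\xi)^2+G(-\xi)^2\ge1+\tfrac52\xi(1-\xi)+(1-\xi)^4\ge1+\tfrac12(1-\xi).$$

On the same interval $f(1)^2-f(\xi)^2\le\frac12(1-\xi)$. Together with the right derivative at $1$, this shows

$$Q(\xi)\ge\tfrac{33}{16}+\tfrac12\big|1-|\xi|\big|\qquad\text{for }|\xi|\le1+e_0. \tag{16}$$

Now let $\tau\in[0,\sigma_1]$ and put $\rho=|1-\xi(\tau)|$. For small $e_0$ we have $\xi(\tau)\ge-\sigma_1$, so $|1-|\xi(\tau)||\ge(1-\sigma_1)\rho/2$. Moreover $2\tau\le e+\rho$, and

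$$x_1(\tau)=x_1+O(e\tau),\quad x_2(\tau)=O(e),\quad H(\xi(\tau))=-1+O(\rho),\quad H(-\xi(\tau))=O(\rho).$$

Since $-4x_1>52e$, (14) and (16) give at the trial point

$$\Theta^2\ge\tfrac{33}{16}+\tfrac14(1-\sigma_1)\rho+52e-O(e\rho+e^2)\ge\tfrac{33}{16}+51e$$

if $e_0$ is small enough. Comparison with (15) completes the proof. □

**Theorem 2** (Cycling of the best trial point) *For every $\sigma_1\in(0,1)$ there is a nonempty open set $U\subset\mathbb R^6$ with the following property. Apply the algorithm, with Step 4, to (13). Let $z^0\in U$, $\gamma\in(0,1)$ and $\sigma\in(0,\sigma_1]$, and let the reference values $R_k\ge\Theta(z^k)$ be arbitrary. Then $\tau_k=1$ for all $k$, the directions are bounded, and $\Theta(z^k)$ decreases strictly to $\sqrt{33}/4$. The sequence has exactly two accumulation points, and neither is a zero of $F$ or stationary for $\Theta$.*

*Proof* Take a point of $\mathcal M$ with $x\in\mathcal C$. All its components $y_i$ are nonzero, so the Newton direction is continuous on a neighborhood in $\mathbb R^6$. By Lemma 4 and the compactness of $[0,\sigma_1]$, there is an open neighborhood $U$ on which the full step is better than every step in $[0,\sigma_1]$ and ends in $\mathcal M$, in the reflection of $\mathcal C$.

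The full step is always tried, and all other trial steps lie in $[0,\sigma_1]$. So Step 4 selects it, whatever the outcome of the test. By Lemma 4 and symmetry, the same happens in every later iteration, and $|\xi^k|-1$ tends to zero geometrically.

The accumulation points are thus the two points of $\mathcal M$ with $x=(\pm1,0,0)$, where $\Theta^2=\frac{33}{16}$. The case $\tau=0$ of Lemma 4 gives the strict decrease, and $d^k=z^{k+1}-z^k$ is bounded. □

*Remark 3* With bounded memory, $R_k$ tends to $\sqrt{33}/4$, so the full step fails (2) for all large $k$. It is Step 4 that keeps the cycle going.

## 4 Summary and conclusions

In both examples the problem has a unique solution, the Newton equation is always uniquely solvable, and the paths have bounded Lipschitz constants. Each example therefore refutes the statement announced in Sect. 3 of Bütikofer (2008) and the conjecture in Sect. 4 there. The theorems proved in that paper are not affected.

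Theorem 1 shows more. Even for linear problems with a P-matrix, no admissible rule for the reference values can take the place of the technical condition, whatever $\gamma$ and $\sigma$ are used.

The results have the following restrictions. In Theorem 1 many kinks pass through one point, and $y^0$ is tied to $x^0$; we do not claim stability under perturbation of the data. That theorem does not cover increasing reference values or random trial steps. Theorem 2 allows arbitrary reference values above the residual, but it uses Step 4 and a nonlinear function $a$. Both theorems concern the Newton path, which is the path proposed for these problems, and not every path that the general framework allows.

We close with a comparison to earlier work. Pang (1990) and Han et al. (1992) prove convergence of damped nonsmooth Newton methods under additional assumptions at the limit point or along the run. Pang (1991) modifies the damped Newton method, and Ralph (1994) searches along the path of a uniform approximation. Our examples do not contradict these results. Bütikofer and Klatte (2010) refine the path search analysis for $C^{1,1}$ programs; our statements concern the method of 2008.

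The difficulty that kinks cause for Newton-min directions is well known. It motivates the step rule of Harker and Pang studied by Dussault et al. (2019), and the polyhedral directions of Dussault et al. (2023). Ben Gharbia and Gilbert (2012) show that the undamped method can cycle for P-matrices of order at least three. Our $3\times3$ block has the cyclic pattern used by them and by Morris (2002). In Theorem 1, by contrast, the undamped method always succeeds, and the globalization causes the failure.

Convergence to a nonstationary kink by zigzagging goes back to Wolfe (1975) for steepest descent, and Asl and Overton (2020) analyze it for an inexact line search. The idea of approaching a cycle while the merit function decreases, which we use in Sect. 3, is familiar from the counterexamples of Powell (1984) and Mascarenhas (2008) in smooth minimization. What is new here, to our knowledge, is one regular complementarity problem that defeats all memory lengths at once, together with the construction that uses up the slack in every stage.
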